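# The price of flexibility in integrated functional depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $J$th order $k$th moment integrated depth interpolates between integrated and infimal depths of random functions. For fixed $J$ and finite $k$ it can be estimated at the rate $n^{-1/2}$. We determine how the attainable accuracy depends on the two parameters. Over all distributions, and up to absolute constants, the minimax risk is $\min\{1,\sqrt{(J+|k|)/n}\}$ for the uniform loss and $\min\{1,\sqrt{J/n}+|k|/n\}$ at a single curve. For fixed $J$ we find the exact growth of $k=k_n$ up to which the known consistency and rate statements hold for every distribution. For fixed $J$ we also obtain sharp constants. If $1\ll|k|\ll n$, the sample depth is asymptotically minimax for the uniform loss. If $\sqrt n\ll|k|\ll n$, its worst-case risk at a single curve is asymptotically twice the minimax risk.

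*Keywords:* data depth; functional data analysis; infimal depth; integrated depths; minimax lower bounds

## 1. Introduction

Many functional depths summarize the halfspace depths (Tukey [21]) of the values of a curve. Fraiman and Muniz [8] average these depths over time, and Mosler [16] takes their infimum. The average is universally consistent, with uniform rates (Nagy et al. [19], Nagy and Ferraty [17]). The infimum reacts to short anomalies, but it shares the consistency problems of other non-integrated depths (Kuelbs and Zinn [14], Gijbels and Nagy [9], and [17]).

Nagy, Helander, Van Bever, Viitasaari and Ilmonen [20] connected the two approaches by a power mean with exponent $k$. As in Nagy, Gijbels and Hlubinka [18], their depth examines $J$ time points at once. For fixed $J$ and finite $k$ they proved uniform consistency, a uniform root-$n$ rate and an iterated logarithm bound, all without assumptions on the distribution. For smooth marginals they also derived a limit law at a single curve. The quantile integrated depth (López-Pintado et al. [15]) is a more recent interpolation. For the spatial depth, uniform consistency that does not depend on the dimension is studied by Gnettner, Yeon and Kokoszka [10].

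The results of [20] hold for each finite $k$, while consistency can fail at $k=\pm\infty$. We ask how far the parameters can be pushed with $n$ observations, and whether another estimator can push them further. We find the minimax risks for all $n$, $J$ and $k$. The uniform and the pointwise problem, which have the same rate for fixed $k$, turn out to have different rates in general. We know of no earlier minimax lower bounds in $k$ for these depths, and of no results for a diverging moment.

Several of our tools come from other areas. Sums of exponentially many random exponentials are the subject of the random energy model (Derrida [6], Ben Arous, Bogachev and Molchanov [1]). We use mixtures of sparse alternatives as in Ingster and Suslina [11], and a hypercube argument for the supremum loss that goes back to Korostelev [13]. Perturbing a Gaussian law in a hidden direction, with low moments unchanged, is the device of Diakonikolas, Kane and Stewart [7]. It gives the term $\sqrt{J/n}$ in a routine way; see Chen et al. [5] for related sharp bounds on testing halfspaces. Our contribution is the dependence on $k$, its uniformity in $J$, and the exact constants.

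Section 2 describes a process that displays both rates. Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Motivating example

For $m=1,2,\dots$, split $(2^{-m},2^{1-m}]$ into $2^m$ cells of length $4^{-m}$. Let $X$ be constant on each cell, with independent standard normal values, and denote its law by $P^\circ$. The following reasoning, for $J=1$, is informal. A rigorous version is in Section A.3.

Among $e^{Cn\delta^2}$ cells there is typically one in which a sample cross-sectional depth is wrong by $\delta$. Such a cell has length $e^{-C'n\delta^2}$, and its length enters the power mean with exponent $1/k$.

For a curve chosen in advance, the error $\delta$ competes with a discount of order $n\delta^2/|k|$. It survives if $\delta\lesssim|k|/n$.

A curve chosen after seeing the sample does more damage. Its depth on the bad cell can differ by a constant from its depth elsewhere. That cell then dominates the power mean as long as the discount is a small constant, that is, for $\delta\lesssim\sqrt{|k|/n}$.

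We shall see that, in the worst case, no estimator avoids either effect.

## 3. Limits to the estimation of moment-based depths

Let $\mathcal P$ be the set of laws of jointly measurable processes with paths in $L^2([0,1])$. For $P\in\mathcal P$ and $\mathbf t\in[0,1]^J$, let $P_{\mathbf t}$ be the law of $X(\mathbf t)=(X(t_1),\dots,X(t_J))$. The halfspace depth $D(y;Q)$ is the infimum of $Q(H)$ over closed halfspaces $H\ni y$. For $f:[0,1]^J\to[1/2,3/2]$ put $M_k(f)=(\int f^k)^{1/k}$, read as the essential supremum or infimum if $k=\pm\infty$. The depth of [20] is
$$FD_J^k(x;P)=M_k(d_x)-\tfrac12,\qquad d_x(\mathbf t)=D(x(\mathbf t);P_{\mathbf t})+\tfrac12,\qquad 1\le|k|\le\infty .$$
The sample depth is $\hat F(x)=FD_J^k(x;P_n)$, where $P_n$ is the empirical measure of $n$ independent observations.

**Definition 1.** An estimator $T$ assigns a statistic $T(x)$ to each $x\in L^2([0,1])$. Its pointwise and uniform risks are
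$$R(T)=\sup_{P\in\mathcal P}\sup_x \mathbb E\,|T(x)-FD_J^k(x;P)|,\qquad U(T)=\sup_{P\in\mathcal P}\mathbb E\sup_x|T(x)-FD_J^k(x;P)|,$$
with outer expectation where needed. Their infima over $T$ are $R^*$ and $U^*$.

### 3.1. Minimax rates

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n,J\ge1$ and $1\le|k|\le\infty$,*
$$c\min\Big\{1,\sqrt{\tfrac{J+|k|}{n}}\Big\}\le U^*\le U(\hat F)\le C\min\Big\{1,\sqrt{\tfrac{J+|k|}{n}}\Big\},$$
$$c\min\Big\{1,\sqrt{\tfrac Jn}+\tfrac{|k|}n\Big\}\le R^*\le R(\hat F)\le C\min\Big\{1,\sqrt{\tfrac Jn}+\tfrac{|k|}n\Big\}.$$

The first upper bound follows by tracking constants in the argument of [20]. The second needs a different argument. It shows that, at a single curve, moments up to order $\sqrt{Jn}$ do not affect the rate.

### 3.2. Thresholds for a fixed distribution

The least favorable distributions in Theorem 1 vary with $n$. For the sample depth, one distribution suffices.

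**Theorem 2.** *Fix $J$ and a sequence with $1\le|k_n|\le\infty$. Put $e_n(x)=|FD_J^{k_n}(x;P_n)-FD_J^{k_n}(x;P)|$. Then:*

1. *$\sup_xe_n(x)\to0$ a.s. for all $P$ if and only if $k_n=o(n)$;*
2. *$\sup_xe_n(x)=O_P(n^{-1/2})$ for all $P$ if and only if $k_n=O(1)$;*
3. *$\sup_xe_n(x)=O(\sqrt{\log\log n/n})$ a.s. for all $P$ if and only if $k_n=O(\log\log n)$;*
4. *$e_n(x)=O_P(n^{-1/2})$ for all $P$ and $x$ if and only if $k_n=O(\sqrt n)$.*

*Whenever one of the growth conditions fails, the Gaussian law $P^\circ$ is a counterexample.*

The first three statements give the exact range of the rates in Theorems 1 and 2 of [20]. The fourth does the same for the normalization in their Theorem 3.

### 3.3. Exact constants

Below, $k=k_n$ has constant sign, indicated by the subscript $\pm$.

**Theorem 3.** *Fix $J$. If $|k|\to\infty$ and $k=o(n)$, then*
$$U^*\sim U(\hat F)\sim a_\pm\sqrt{|k|/n},$$
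*where*
$$a_+=\frac1{2\sqrt e}\approx0.303,\qquad a_-=\frac38\max_{1\le r\le3}\sqrt{2(3-r)(3r-1)\log r}\approx0.999 .$$

**Theorem 4.** *Fix $J$. If $|k|/\sqrt n\to\infty$ and $k=o(n)$, then*
$$R(\hat F)\sim b_\pm\frac{|k|}n,\qquad R^*\sim\frac{b_\pm}2\frac{|k|}n,\qquad\text{where } b_+=1-\frac{\sqrt3}2,\quad b_-=\frac14 .$$
*The estimator $\hat F(x)-b_\pm k/(2n)$ is asymptotically minimax.*

None of the lower bounds depends on discontinuous paths. Our processes are polynomials or step functions. Multiply a step process, and all curves, by a fixed smooth function that is positive inside the cells and flat at their endpoints. For $P^\circ$, use rescaled copies of one bump with height $e^{-m^2}$ on the cells of length $4^{-m}$. The paths become infinitely differentiable, and by affine invariance no functional depth changes.

## 4. Discussion and future prospects

The lower bounds in $k$ use exponentially many cells, so they concern curves observed in continuous time or on very fine grids. On a grid of $m$ points, a union bound gives the rate $\sqrt{J\log(2m)/n}$ for every $k$.

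The constants $a_-$ and $b_-$ are obtained from marginals with atoms, and they may be smaller for continuous marginals. The correction in Theorem 4 is the same for all curves, so it leaves rankings within a sample unchanged.

We have not determined the constants when $J$ grows or $|k|$ is proportional to $n$. The pointwise constant and the limit law at $|k|\asymp\sqrt n$ are also open.

## Appendix

### A.1. Preliminaries

Write $\ell=|k|$, $\bar\ell=\min\{\ell,n\}$, and $|G|$ for Lebesgue measure. Let $\Phi$ be the standard normal distribution function, and put
$$\sigma(p)=\sqrt{p(1-p)},\qquad s(p)=\frac{\sigma(p)}{p+1/2}.$$
The maximum of $s(p)^2$ is $1/3$, at $p=1/4$. The maximum of $(p+1/2)s(p)^2$ is $2-\sqrt3$, at $p=(\sqrt3-1)/2$.

**Empirical processes.** Let $\hat d_x$ be the sample version of $d_x$, and let $\Delta=\Delta_n(\mathbf t)=\sup_H|P_{n,\mathbf t}(H)-P_{\mathbf t}(H)|$. Then $|\hat d_x-d_x|\le\Delta$. Every closed halfspace is a pointwise limit of halfspaces with rational parameters, so such suprema may be taken over a countable class.

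The Vapnik–Červonenkis bound and the bounded differences inequality ([3], Chapters 13 and 6) give, for each $\mathbf t$,
$$\mathbb E\Delta\le C\sqrt{J/n},\qquad \mathbb Ee^{\lambda(\Delta-\mathbb E\Delta)}\le e^{\lambda^2/(8n)}.\tag{A.1}$$
Integrating the resulting tail bound gives, for $q\ge1$,
$$(\mathbb E\Delta^q)^{1/q}\le C\sqrt{J/n}+\frac{\Gamma(1+q/2)^{1/q}}{\sqrt{2n}}\le C'\sqrt{\frac{J+q}n}.\tag{A.2}$$
Bousquet's inequality [4] shows that, for $v,u>0$, with probability at least $1-e^{-u}$,
$$\sup_{H:\ \sigma(P_{\mathbf t}(H))\le v}|P_{n,\mathbf t}(H)-P_{\mathbf t}(H)|\le\mathbb E\Delta+\sqrt{\frac{2u(v^2+2\mathbb E\Delta)}n}+\frac u{3n},\tag{A.3}$$
where $H$ runs through the countable class.

**Binomial deviations.** Let $S$ be binomial $(n,\theta)$, with $\theta$ in a compact subset of $(0,1)$. By Stirling's formula, for either sign,
$$\mathbb P\big(\delta\le\pm(S/n-\theta)\le2\delta\big)\ge e^{-Cn\delta^2}\quad\text{if }n^{-1/2}\le\delta\le c.\tag{A.4}$$
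If $\delta\to0$ and $n\delta^2\to\infty$, this probability is $\exp\{-(1+o(1))n\delta^2/(2\sigma(\theta)^2)\}$.

**Power means.** Let $k$ be finite and let $f,f'$ take values in $[1/2,3/2]$. Formulas (A.1) and (A.2) of [20] state that
$$|M_k(f')-M_k(f)|\le C_k\|f'-f\|_\ell,\qquad C_k=1\ (k>0),\quad C_k=9\ (k<0).\tag{A.5}$$
Call $w=f^k/\int f^k$ the *weight* of $f$, and write $w(G)=\int_Gw$. Put $\rho=\log(f'/f)$ and $L=\log(M_k(f')/M_k(f))$. Since $kL=\log\int we^{k\rho}$, Jensen's inequality gives
$$kL\ge k\int w\rho,\qquad |L|\le\frac1\ell\log\int we^{\ell|\rho|}.\tag{A.6}$$
Also $\frac12|L|\le|M_k(f')-M_k(f)|\le\frac32|L|$.

**Lemma 1.** *Let $k$ be finite and $|G|\ge(2/3)^\ell$. If $k<0$, assume $f\le2/3$ on $G$ and $f=1$ off $G$. If $k>0$, assume $f\ge3/4$ on $G$ and $f=1/2$ off $G$. If $\operatorname{sign}(k)(f'-f)\ge\delta\mathbb I_G$, then $|M_k(f')-M_k(f)|\ge\delta/6$.*

**Proof.** In both cases $w(G)\ge1/2$ and $\operatorname{sign}(k)\rho\ge\frac23\delta\mathbb I_G$. Apply (A.6). □

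**Testing.** For $P_0$ and finitely many alternatives $P_i$, let $\tau$ be the total variation distance between $P_0^{\otimes n}$ and the average of the $P_i^{\otimes n}$. Recall that $\tau\le\frac12\sqrt{\chi^2}$, where $1+\chi^2$ is the average over $i,j$ of $(\int dP_i\,dP_j/dP_0)^n$.

**Lemma 2.** *If $|FD_J^k(x_i;P_i)-FD_J^k(x_i;P_0)|\ge g$ for every alternative $i$, then $U^*\ge(1-\tau)g/2$. If all $x_i$ coincide, the same bound holds for $R^*$.*

**Proof.** Let $T_0$ be the loss of an estimator with respect to $P_0$, truncated at $g$. Its loss with respect to $P_i$ is at least $g-T_0$. The sum of $\mathbb E_0T_0$ and the average of $\mathbb E_i(g-T_0)$ is at least $(1-\tau)g$. □

**Step processes.** A step process equals $\xi_i$ on the $i$th of finitely many intervals $I_i$, called cells. For a set $\mathcal A$ of cells and $a\in\mathbb R$, let $x_\eta(t)=a+\eta t$ on the cells in $\mathcal A$, and $x_\eta(t)=1/\eta$ elsewhere.

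**Lemma 3.** *Suppose that the cells partition $[0,1]$ and $\xi$ has a density. As $\eta\downarrow0$, $d_{x_\eta}$ converges uniformly outside a null set. The limit is $\frac12+D((a,\dots,a);P_{\mathbf t})$ if the $t_j$ lie in $J$ distinct cells of $\mathcal A$, and $\frac12$ otherwise.*

**Proof.** In the first case $P_{\mathbf t}$ has a density, so its depth is continuous. If some $t_j$ lies in $I_i\notin\mathcal A$, the depth is at most $\mathbb P(\xi_i\ge1/\eta)$. If $t_j\ne t_{j'}$ lie in the same cell of $\mathcal A$, then $X(t_j)=X(t_{j'})$ while $x_\eta(t_j)\ne x_\eta(t_{j'})$, so the depth is zero. There are finitely many marginals, which gives uniformity. □

For given $n$ we compare only finitely many laws. We may therefore compute with this limit as if it were a curve, which we denote by $x[\mathcal A,a]$.

### A.2. Proof of Theorem 1

#### Part I: Upper bounds

Both risks of $\hat F$ are at most 1, so let $k$ be finite. The uniform bound follows from (A.5), (A.2) and $\mathbb E\|\Delta\|_\ell\le(\int\mathbb E\Delta^\ell)^{1/\ell}$.

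For fixed $x$, use (A.6) with $f=d_x$ and $f'=\hat d_x$. The weight is not random, and $|\rho|\le2\Delta$. By Jensen's inequality and (A.1),
$$\mathbb E|L|\le\frac1\ell\log\int w\,\mathbb Ee^{2\ell\Delta}\le2C\sqrt{\frac Jn}+\frac\ell{2n}.$$

#### Part II: Hidden directions

Let $\psi(z)=\operatorname{sign}(z)$ for $|z|\le\sqrt{2\log2}$, and $\psi(z)=-\operatorname{sign}(z)$ otherwise. Let $W,W'$ be jointly normal, standardized, with correlation $r$. We have $\mathbb E\psi(W)=\mathbb EW\psi(W)=0$, so the Hermite expansion gives $|\mathbb E\psi(W)\psi(W')|\le r^2$.

The function $\kappa(r,a)=\mathbb E\psi(W)\mathbb I[W'\ge a]$ is continuous, and $\kappa(1,0)=2\Phi(\sqrt{2\log2})-3/2>0$. Fix $c_0\in(0,1/4]$ such that
$$\kappa(r,a)\ge c_0\quad\text{for }r\ge1-2c_0,\ |a|\le c_0.$$

Let $Q_0$ be standard normal on $\mathbb R^m$. For a unit vector $u$ and $0<\delta\le1$, let $Q_u$ have density $1+\delta\psi(u^\top z)$ with respect to $Q_0$. For every unit vector $v$,
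$$Q_u(v^\top z\ge a)=\Phi(-a)+\delta\kappa(u^\top v,a).\tag{A.7}$$
Let $u,u'$ be independent and uniform on a finite set, with $\mathbb Ee^{\lambda u^\top u'}\le e^{\nu\lambda^2/2}$ for all real $\lambda$. If $n\delta^2\nu\le1/4$, then
$$1+\chi^2\le\mathbb Ee^{n\delta^2(u^\top u')^2}\le(1-2n\delta^2\nu)^{-1/2}\le\sqrt2,\qquad\text{so }\tau\le\tfrac12.\tag{A.8}$$

Take $m=J$, $u\in\{\pm J^{-1/2}\}^J$, $\nu=1/J$ and $\delta=\frac12\min\{1,\sqrt{J/n}\}$. Let $X(t)=\sum_{j=1}^J\xi_jt^{j-1}$ with $\xi\sim Q$. The Vandermonde matrix is invertible for almost all $\mathbf t$, so $FD_J^k(0;P)=D(0;Q)$. This is $1/2$ for $Q_0$ and at most $1/2-c_0\delta$ for $Q_u$. Lemma 2 gives
$$U^*\ge R^*\ge c\min\{1,\sqrt{J/n}\}.$$

It now suffices to prove, for a large absolute constant $A_0$, that
$$R^*\ge c\bar\ell/n\ \text{ if }\bar\ell^{\,2}\ge A_0Jn,\qquad U^*\ge c\sqrt{\ell/n}\ \text{ if }A_0J\le\ell\le n.\tag{A.9}$$
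Smaller moments are covered by the previous display, and for $\ell>n$ we use $U^*\ge R^*$.

#### Part III: Negative moments

Take $N=\lceil e^{n\delta^2}\rceil$ equal cells. Under $P_0$ let $\xi$ be standard normal, and under $P_i$ shift $\xi_i$ by $-\delta$. Then $\chi^2=(e^{n\delta^2}-1)/N\le1$. The set $G_i$ of tuples with a coordinate in $I_i$ has measure at least $1/N\ge e^{-1-n\delta^2}$.

Let $x=0$ and $\delta=\bar\ell/(10n)$. Under $P_0$ we have $d_x\equiv1$. Under $P_i$ we have $d_x=\frac12+\Phi(-\delta)\le1-\delta/5$ on $G_i$. Hence, for $A_0\ge200$,
$$M_k(d_x)\le\exp\Big\{-\frac\delta5+\frac{1+n\delta^2}{\bar\ell}\Big\}\le\exp\Big\{-\frac{\bar\ell}{200n}\Big\}.$$
Lemma 2 gives the first bound in (A.9).

For the second, take $n\delta^2=\ell/4$ and $x_i=\mathbb I_{I_i}$. Then $|G_i|\ge(2/3)^\ell$ for $\ell\ge7$. Off $G_i$ we have $d_{x_i}=1$ under both laws. On $G_i$ it equals $\frac12+\Phi(-1)<\frac23$ under $P_0$, and $\frac12+\Phi(-1-\delta)$ under $P_i$. These differ by at least $\delta/8$. Apply Lemmas 1 and 2.

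#### Part IV: Positive moments

Here we perturb $J$ cells jointly, so that the constants do not depend on $J$. Take $J$ groups of
$$N=\lceil c_0^{-1}e^{2n\delta^2/J}\rceil$$
cells, each of length $1/(JN)$. Let $S$ select one cell from each group, and define unit vectors in $\mathbb R^{JN}$ by
$$v_S=\frac{\mathbf 1_S}{\sqrt J},\qquad u_S=\frac{\mathbf 1_S-N^{-1}\mathbf 1}{\sqrt{J(1-1/N)}}.$$
Let $\xi\sim Q_0$ under $P_0$, and $\xi\sim Q_{u_S}$ under $P_S$.

For independent uniform selections,
$$u_S^\top u_{S'}=\frac{|S\cap S'|-J/N}{J(1-1/N)},$$
and the cardinality $|S\cap S'|$ is binomial $(J,1/N)$. The Kearns–Saul inequality [12, 2] states that a Bernoulli variable $B$ with mean $\pi<1/2$ satisfies
$$\mathbb Ee^{\lambda(B-\pi)}\le\exp\Big\{\frac{(1-2\pi)\lambda^2}{4\log((1-\pi)/\pi)}\Big\}\quad\text{for all real }\lambda .$$
So we may take $\nu=1/(2J\log(N-1))$, and (A.8) applies.

Let $G_S$ be the set of tuples with one coordinate in each cell of $S$. For an absolute constant $C_1$,
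$$|G_S|=J!/(JN)^J\ge(eN)^{-J}\ge e^{-C_1J-2n\delta^2}.\tag{A.10}$$
If $v$ is supported on $S$, then $u_S^\top v=\sqrt{1-1/N}\,v_S^\top v$, and $\sqrt{1-1/N}\ge1-c_0$.

*Pointwise risk.* Put $a=c_0\bar\ell/n$, $\delta=c_0a/10$ and $x=x[\text{all cells},a/\sqrt J]$. Under $P_0$ we have $d_x\le\frac12+\Phi(-a)$ almost everywhere.

Under $P_S$, let $\mathbf t\in G_S$. A halfspace with $x(\mathbf t)$ on its boundary has the form $\{v^\top z\ge ar\}$, where $v$ is a unit vector supported on $S$ and $r=v_S^\top v$. If $r\ge1-c_0$, its mass is at least $\Phi(-a)+c_0\delta$ by (A.7). Otherwise its mass is at least
$$\Phi(-a)+c_0a/5-\delta=\Phi(-a)+\delta.$$
So $d_x\ge\frac12+\Phi(-a)+c_0\delta$ on $G_S$. By (A.10) and $M_k\ge M_{\bar\ell}$,
$$FD_J^k(x;P_S)-FD_J^k(x;P_0)\ge c_0\delta-\frac32\cdot\frac{C_1J+2n\delta^2}{\bar\ell}\ge\frac{c_0^3\bar\ell}{20n}-\frac{3C_1J}{2\bar\ell}.$$
For large $A_0$ this is at least $c\bar\ell/n$, and Lemma 2 applies.

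*Uniform risk.* Take $n\delta^2=\ell/8$ and $x_S=x[S,0]$. By (A.10), $|G_S|\ge(2/3)^\ell$ for large $A_0$. Off $G_S$ we have $d_{x_S}=1/2$ under both laws. On $G_S$ it equals 1 under $P_0$, and lies in $[1-\delta/2,1-c_0\delta]$ under $P_S$. Apply Lemma 1, with $f$ the integrand under $P_S$, and then Lemma 2. This proves (A.9). □

### A.3. Proof of Theorem 2

#### Sufficiency

Statements 2 and 4 follow from Theorem 1. For $q\ge1$, the sequence $\|j\Delta_j\|_q^q$ is a submartingale. Doob's inequality and (A.2) give
$$\mathbb P\Big(\max_{j\le n}j\|\Delta_j\|_q>C\sqrt{n(J+q)}\Big)\le e^{-q}.$$
Take $n=2^m$, and let $q=q_m$ be the largest of $2\log(m+1)$ and the $|k_j|$ with $2^{m-1}<j\le2^m$. By (A.5) and the Borel–Cantelli lemma, $\sup_xe_j(x)=O(\sqrt{q_m/2^m})$ almost surely for such $j$. This proves sufficiency in statements 1 and 3.

#### Necessity

Let $P=P^\circ$ and $p=\Phi(-1)$. Constants may now depend on $J$. We show that, for large $n$, each of the following holds with probability at least $1/2$:
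$$e_n(x^\circ)\ge c\bar\ell/n\ \text{ if }\ell\ge C\sqrt n,\qquad\sup_xe_n(x)\ge c\sqrt{\bar\ell/n}\ \text{ if }\ell\ge C.\tag{A.11}$$
Here $x^\circ\equiv1$ for $k>0$ and $x^\circ\equiv0$ for $k<0$. All four converses follow by passing to a subsequence on which $k_n$ has constant sign. For the almost sure statements, note that events of probability at least $1/2$ occur infinitely often with probability at least $1/2$.

Fix a level $y\in\{0,1\}$, a sign, and $n^{-1/2}\le\delta\le c$. Call a cell *bad* if the fraction of observations exceeding $y$ on it deviates from its mean, in the chosen direction, by an amount in $[\delta,2\delta]$. Apply (A.4) to the $2^m$ independent cells of length $4^{-m}$, with $m=\lceil2Cn\delta^2\rceil$. With probability at least $1-1/e$ there is a bad cell $I$, and $|I^J|\ge e^{-C_2n\delta^2}$. On $I^J$, the depths of a curve that is constant on $I$ are univariate depths.

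If $k>0$, use an upward deviation at $y=1$. Then
$$M_k(d_{x^\circ})\le\tfrac12+p,\qquad M_k(\hat d_{x^\circ})\ge(\tfrac12+p+\delta)e^{-C_2n\delta^2/\bar\ell}.$$
If $k<0$, use a downward deviation at $y=0$. Then
$$M_k(d_{x^\circ})=1,\qquad M_k(\hat d_{x^\circ})\le(1-\delta)e^{C_2n\delta^2/\bar\ell}.$$
Taking $\delta$ to be a small multiple of $\bar\ell/n$ proves the first claim in (A.11). It also proves the second for $\ell>n$.

For $\ell\le n$, take $n\delta^2$ to be a small multiple of $\ell$, so that $|I^J|\ge(2/3)^\ell$.

If $k<0$, use a downward deviation at $y=1$ and $x=\mathbb I_I$. On the set $G$ of tuples meeting $I$ we have $d_x=\frac12+p$ and $\hat d_x\le d_x-\delta$. Elsewhere $\hat d_x\le1=d_x$ almost surely. Lemma 1 applies with $f=d_x$.

If $k>0$, use a downward deviation at $y=0$. Let $x=0$ on $I$, and let $x$ be a constant tending to infinity elsewhere. Off $G=I^J$ both integrands tend to $1/2$. On $G$ we have $d_x=1$ and $\hat d_x\in[1-2\delta,1-\delta]$. By dominated convergence, Lemma 1 applies with $f$ the limit of $\hat d_x$. □

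### A.4. Proof of Theorem 3

#### Part I: A deviation bound with the local variance

Write $p_x=d_x-1/2$ and $\rho_x=\log(\hat d_x/d_x)$.

**Lemma 4.** *For each $J$ and $\eta\in(0,1)$ there is $K$ with the following property. For all $n$ and $P$ there is a measurable random field $Z\ge0$ with $\mathbb Ee^{Z(\mathbf t)^2/2}\le K$ such that, for all $x$ and $\mathbf t$,*
$$|\rho_x|\le(s(p_x)+\eta)\frac Z{\sqrt n}+K\frac{Z^2}n .$$

**Proof.** Fix $\mathbf t$, write $Q=P_{\mathbf t}$, and let $0<\beta<1/10$. Put
$$Z_0=\sup_H\frac{\sqrt n\,|Q_n(H)-Q(H)|}{\sigma(Q(H))+5\beta},\qquad Z=\min\{Z_0,\beta^2\sqrt n\}.$$
Apply (A.3) with $u=(1+\beta)^2z^2/2$ and $v=i\beta$, for $1\le i\le\lceil1/(2\beta)\rceil$. Suppose $z_0\le z\le\beta^2\sqrt n$, where $z_0=z_0(J,\beta)$ is large. This forces $n$ to be large, and the right side of (A.3) is at most $(i+4)\beta z/\sqrt n$.

Each $H$ belongs to a class with $i\beta\le\sigma(Q(H))+\beta$. Therefore
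$$\mathbb P(Z>z)\le\beta^{-1}e^{-(1+\beta)^2z^2/2}\quad\text{for all }z\ge z_0,$$
which gives the moment bound.

If $Z_0\ge\beta^2\sqrt n$, the claimed inequality holds with $K\ge\beta^{-4}\log3$. Otherwise put $\epsilon=Z/\sqrt n<\beta^2$. For every $H$,
$$|Q_n(H)-Q(H)|\le\epsilon(\sigma(Q(H))+5\beta)\le\epsilon.$$
Let $p=D(y;Q)$. Nearly minimal halfspaces give $D(y;Q_n)\le p+\epsilon(\sigma(p)+5\beta)$. Conversely, let $H\ni y$. If $Q(H)\ge p+\epsilon$, then $Q_n(H)\ge p$. If not, then $\sigma(Q(H))\le\sigma(p)+\sqrt\epsilon\le\sigma(p)+\beta$. Hence
$$|D(y;Q_n)-p|\le\epsilon\min\{1,\sigma(p)+6\beta\}.$$
It follows that $|\rho_x|\le\epsilon(\sigma(p_x)+6\beta)/(p_x+\frac12-\beta^2)$. Choose $\beta$ small in terms of $\eta$. □

#### Part II: Upper bounds

For $k>0$, combine (A.5) with (A.2) and $\Gamma(1+k/2)^{1/k}\sim\sqrt{k/(2e)}$.

Let $k<0$. The weight $w_x$ of $d_x$ depends on $x$, so we first compare all weights with one density. Let $m(\mathbf t)=\frac12+\sup_yD(y;P_{\mathbf t})$, and let $\mu$ be its weight. Two distinct points lie in disjoint closed halfspaces, so their depths add up to at most 1. Thus $d_x\le m\le d_xe^{h(p_x)}$, where
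$$h(p)=\log^+\frac{3/2-p}{1/2+p}\in[0,\log3].$$
Consequently
$$w_x\le\mu e^{\ell h(p_x)}.\tag{A.12}$$
The function $\Psi(h)=(3-e^h)(3e^h-1)/16$ is concave on $[0,\log3]$. Direct calculation gives $s(p)^2\le\Psi(h(p))$, with equality for $p\le1/2$.

Fix $x$ and let $v$ be the probability density proportional to $w_xe^{\ell|\rho_x|}$. Put
$$A=\int v|\rho_x|,\qquad\bar h=\int v\,h(p_x),\qquad Y=\log\int\mu e^{Z^2/2}.$$
Then $Y\ge0$ does not depend on $x$, and $\mathbb EY\le\log K$. Since
$$\log\int w_xe^{\ell|\rho_x|}=\ell A-\int v\log(v/w_x)\le\ell A,$$
(A.6) shows that the error of $\hat F(x)$ is at most $\frac32A$.

By (A.12), $\int v\log(v/\mu)\le\ell(\bar h+A)$. Jensen's inequality gives $\int vZ^2/2\le\int v\log(v/\mu)+Y$. As $\bar h,A\le\log3$,
$$V^2:=\frac1n\int vZ^2\le\frac{2(\ell\bar h+\ell A+Y)}n\le\zeta^2:=\frac{5\ell+2Y}n.\tag{A.13}$$
Lemma 4, the Cauchy–Schwarz inequality and the concavity of $\Psi$ yield
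$$A\le(\Psi(\bar h)^{1/2}+\eta)V+KV^2.$$
Together with $A\le\log3$, this implies $A\le(K+2)\zeta$. Inserting that bound in the first inequality of (A.13), we obtain
$$A\le\max_h\sqrt{2h\Psi(h)}\,\sqrt{\frac\ell n}+\sqrt{\frac{2(K+2)\ell\zeta+2Y}n}+\eta\zeta+K\zeta^2 .$$
The right side does not depend on $x$. Uniformly in $P$, we have $\mathbb E\zeta^2\le(5+o(1))\ell/n\to0$. So the last three terms have total expectation at most $(\sqrt5\eta+o(1))\sqrt{\ell/n}$. Let $\eta\to0$ and note that $a_-=\frac32\max_h\sqrt{2h\Psi(h)}$.

#### Part III: Two Bernoulli models

Let $B_1,\dots,B_N$ be independent Bernoulli variables with means $\theta_i$.

*Model $(+)$.* Take $J-1$ cells of length $1/J$, called anchors, carrying independent standard normal values. Split the rest of $[0,1]$ into $N$ equal cells $I_i$. On $I_i$ let $X=(2B_i-1)|W_i|$, with further independent standard normal $W_i$. Let $G_i$ consist of the tuples with one coordinate in each anchor and one in $I_i$. Then $|G_i|=J!/(J^JN)$.

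For $\mathbf t\in G_i$, the vector $X(\mathbf t)$ is distributed as $2B_i-1$ times an independent vector with a density. A halfspace with the origin on its boundary therefore has mass $\theta_i\alpha+(1-\theta_i)(1-\alpha)$ for some $\alpha\in[0,1]$. The value $\alpha=1$ occurs. So $D(0;P_{\mathbf t})=\theta_i$ whenever $\theta_i\le1/2$.

*Model $(-)$.* Take $N$ cells $I_i$ of length $\lambda_0$, with total length $\lambda=N\lambda_0<1$. Let $X=B_i$ on $I_i$, and $X=0$ elsewhere. If $x$ is the indicator of a union of cells, then $x(\mathbf t)$ is a vertex of the convex hull of the support of $P_{\mathbf t}$. Its depth is then its probability, a product over the cells that $\mathbf t$ meets. Let $G_i$ consist of the tuples with one coordinate in $I_i$ and all others outside the cells.

**Lemma 5.** *Consider either model under the assumptions of Theorem 3. Fix $p\in(0,1/2)$ and let $\log N\asymp\ell$. Suppose that curves $x_i$ satisfy $d_{x_i}=\frac12+\theta_i$ on $G_i$ for all $\theta\in(0,1/2)^N$. For $\theta\equiv p$, suppose that $w_{x_i}(G_i^c)=O(e^{-c\ell})$ and $M_k(d_{x_i})\to M$, uniformly in $i$. Then*
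$$U^*\ge(1-o(1))\,M\,s(p)\sqrt{2\log N/n}.$$

**Proof.** Fix $\varepsilon\in(0,1)$ and put $\delta=(1-\varepsilon)\sigma(p)\sqrt{2\log N/n}$. Let $\theta_i=p+\delta\omega_i$, with independent uniform signs $\omega_i$.

Let $f$ and $f'$ be the integrands of $x_i$ under the parameters $p$ and $\theta$, with weights $w$ and $w'$. Each marginal involves at most $J$ Bernoulli variables, so $|\rho|\le2J\delta$. Hence $w'\le we^{4J\ell\delta}$, and $w'(G_i^c)\to0$. Applying (A.6) in both directions places $L$ between $\int w\rho$ and $\int w'\rho$. Thus, uniformly in $i$ and $\omega$,
$$M_k(f')=M_k(f)+\Big(\frac{M\omega_i}{p+1/2}+o(1)\Big)\delta.$$
Given an estimator $T$, guess $\omega_i$ by the sign of $T(x_i)+\frac12-M_k(f)$. One wrong guess forces a uniform loss of at least $(M/(p+\frac12)-o(1))\delta$.

Even if all Bernoulli variables are observed, the probability that every guess is right is at most $(1-\pi)^N$. Here $\pi$ is the Bayes error for a single sign. The Bayes test thresholds a binomial count, so
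$$\pi\ge\tfrac12\min\big\{\mathbb P(\mathrm{Bin}(n,p+\delta)\le np),\ \mathbb P(\mathrm{Bin}(n,p-\delta)\ge np)\big\}\ge N^{-(1-\varepsilon)^2-o(1)}.$$
Hence $(1-\pi)^N\to0$. Let $\varepsilon\to0$. □

#### Part IV: Lower bounds

For $k>0$ use Model $(+)$, with $N=\lceil e^{k/2}\rceil$, $p\in(0.4,0.5)$ and $x_i=x[\text{anchors and }I_i,\,0]$. The integrand is $1/2$ off $G_i$. Since $2p+1>\sqrt e$, the weight of $G_i^c$ is exponentially small, and $M=(p+\frac12)e^{-1/2}$. Lemma 5 gives
$$U^*\ge(1-o(1))e^{-1/2}\sigma(p)\sqrt{k/n}.$$
Let $p\uparrow1/2$.

For $k<0$, let $r\in(1,3)$ be a maximizer in the definition of $a_-$, and define $p<1/2$ by $h(p)=\log r$. Put
$$d=p+\tfrac12,\qquad q=1-p,\qquad\vartheta=\frac{2q+1}3=\frac{2rd}3.$$
For small $\varepsilon>0$ use Model $(-)$ with
$$x_i=\mathbb I_{I_i},\qquad\lambda_0=(2d/3)^\ell e^{\varepsilon\ell},\qquad N=\lfloor r^\ell e^{-2\varepsilon\ell}\rfloor.$$
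Then $\lambda_0\le\lambda\le\vartheta^\ell e^{-\varepsilon\ell}$. By convexity, $\vartheta^j\le(2q^j+1)/3$ for integers $j\ge0$. Since $p/d\le2/3$, it follows that
$$q^j+\tfrac12\ge\tfrac32\vartheta^j,\qquad pq^j+\tfrac12\ge d\vartheta^j.$$

Let $\theta\equiv p$. The tuples with $a$ coordinates in $I_i$ and $j$ coordinates in other cells have measure at most $3^J\lambda_0^a\lambda^j$. By the last display, their contribution to $\int d_{x_i}^{-\ell}$ is at most
$$3^J(2/3)^\ell=3^J\lambda_0d^{-\ell}e^{-\varepsilon\ell}\quad(a=0),\qquad3^J\lambda_0^ad^{-\ell}e^{-\varepsilon\ell j}\quad(a\ge1).$$
The set $G_i$ is the case $(a,j)=(1,0)$, and contributes $J\lambda_0(1-\lambda)^{J-1}d^{-\ell}$. All other cases are smaller by a factor $O(e^{-\varepsilon\ell})$. Lemma 5 thus applies with $M=\frac32e^{-\varepsilon}$, and gives
$$U^*\ge(1-o(1))\tfrac32e^{-\varepsilon}\sqrt{2\Psi(\log r)(\log r-2\varepsilon)\,\ell/n}.$$
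Let $\varepsilon\to0$. □

### A.5. Proof of Theorem 4

#### Part I: The error is one-sided

Fix $x$ and $P$. Put $M=M_k(d_x)$ and $\Xi=\operatorname{sign}(k)(M_k(\hat d_x)-M)$. By (A.6) and (A.1), the negative part of $\Xi$ satisfies
$$\mathbb E\,\Xi^-\le3\int w_x\,\mathbb E\Delta=O(n^{-1/2})=o(\ell/n).\tag{A.14}$$

Put $\alpha=2K\ell/n\to0$. Lemma 4 and the arithmetic–geometric mean inequality give
$$\ell|\rho_x|\le\frac{Z^2}2+\frac{\ell^2(s(p_x)+\eta)^2}{2n(1-\alpha)}.$$
If $k<0$, put $\bar s^2=1/3$, so that $s(p_x)\le\bar s$ everywhere. If $k>0$, put $\bar s^2=(2-\sqrt3)e^\eta/M$. Then $s(p_x)\le\bar s$ outside $\{d_x<Me^{-\eta}\}$, a set of weight at most $e^{-\eta\ell}$.

Let $\beta=\ell(\bar s+\eta)^2/(2n(1-\alpha))$. In both cases, for large $n$,
$$\mathbb E\int w_xe^{\ell|\rho_x|}\le K\big(e^{\ell\beta}+e^{-\eta\ell+O(\ell^2/n)}\big)\le2Ke^{\ell\beta}.$$
By (A.6) and Jensen's inequality, $\mathbb E(|L|-\beta)^+\le\ell^{-1}\log(1+2K)=o(\ell/n)$. Moreover,
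$$|\Xi|\le M(e^\beta-1)+\tfrac32(|L|-\beta)^+,\qquad M(e^\beta-1)\le(b_\pm+O(\eta)+o(1))\frac\ell n.$$
All bounds are uniform in $x$ and $P$. Letting $\eta\to0$ and using (A.14), we find that the expected distance from $\Xi$ to $[0,b_\pm\ell/n]$ is $o(\ell/n)$. This proves the upper bounds for both $\hat F$ and the corrected estimator.

#### Part II: An undetectable cell

Fix $\varepsilon\in(0,1)$. Let $p=(\sqrt3-1)/2$ if $k>0$, and $p=1/4$ if $k<0$. Write $d=p+\frac12$ and $s=s(p)$, and set
$$\delta=\frac{ds^2\ell}n,\qquad\Lambda=\frac{n\delta^2}{2\sigma(p)^2}=\frac{s^2\ell^2}{2n}\to\infty,\qquad N=\lceil e^{(1+\varepsilon)\Lambda}\rceil.$$
Under $P_0$ let $\theta\equiv p$. Under $P_i$ change only $\theta_i$, to $p+\operatorname{sign}(k)\delta$.

Under $P_0$, the $N$ likelihood ratios of the sample are independent with mean 1. Under $P_i$, the logarithm of the $i$th ratio has mean $(1+o(1))\Lambda$ and variance $O(\Lambda)$. Replace each ratio by zero when it exceeds $e^{(1+\varepsilon/2)\Lambda}$. By Chebyshev's inequality, the truncated ratios have $P_0$-mean $1-o(1)$. Their average has variance at most $e^{(1+\varepsilon/2)\Lambda}/N\to0$. Hence $\tau\to0$.

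For $k>0$ use Model $(+)$ and $x=x[\text{all cells},0]$. Any $J$ distinct cells include one that is not an anchor, so $M_k(d_x)\le d$ under $P_0$. Under $P_i$,
$$M_k(d_x)\ge(d+\delta)|G_i|^{1/k}=d\Big(1+(1-\varepsilon+o(1))\frac{s^2\ell}{2n}\Big).$$

For $k<0$ use Model $(-)$ with $\lambda=2^{-\ell}$, and let $x$ be the indicator of the union of all cells. Under $P_0$, separate the tuples with zero, one, or more coordinates in the cells:
$$\int d_x^{-\ell}\le(2/3)^\ell+J\lambda(4/3)^\ell+J^2\lambda^22^\ell\le3J^2(2/3)^\ell.$$
So $M_k(d_x)\ge\frac32-O(1/\ell)$. Under $P_i$ we have $d_x\le d-\delta$ whenever $t_1\in I_i$, and therefore
$$M_k(d_x)\le(d-\delta)(N/\lambda)^{1/\ell}=\frac32\Big(1-(1-\varepsilon+o(1))\frac{s^2\ell}{2n}\Big).$$

In both cases, for every $i$,
$$\operatorname{sign}(k)\big(FD_J^k(x;P_i)-FD_J^k(x;P_0)\big)\ge g:=(1-\varepsilon-o(1))\,b_\pm\ell/n.$$
Lemma 2 gives $R^*\ge(1-o(1))g/2$.

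Finally, let $T_0$ be $\operatorname{sign}(k)(\hat F(x)-FD_J^k(x;P_0))$, truncated to $[0,g]$. By (A.14), $\mathbb E_iT_0\ge g-o(\ell/n)$ for every $i$. Hence
$$R(\hat F)\ge\mathbb E_0T_0\ge(1-\tau)g-o(\ell/n).$$
Letting $\varepsilon\to0$ completes the proof. □
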